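# The Memory Cost of Post-Stratification: Minimax-optimal Data Collection with $s$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner buys observations from biased and costly sources to estimate the mean of a population made of $K$ groups. Harding, Singh and Kandasamy showed that maximizing the effective sample size $n_{\rm eff}$ and post-stratifying attains the minimax risk $\sigma^2/n_{\rm eff}$ to leading order, where $\sigma^2$ bounds the variance within groups. Their estimator returns one number but stores $2K$. We determine how far this storage can be reduced.

For planners who retain $s$ bits between observations, we characterize the budgeted minimax risk by an explicit convex program. The characterization holds up to universal constants for all sources, costs and targets, once the budget is polynomially large and $s$ is at least logarithmic in the budget. For diffuse sources we also find exact constants. With $o(K)$ bits the minimax risk is asymptotically $(\sigma^2+R^2)/n_{\rm eff}$, where $R$ bounds the group means, so no estimator improves on a weighted running sum. With $\omega(K)$ bits it is asymptotically $\sigma^2/n_{\rm eff}$. Memory also changes which data should be bought. Maximizing the effective sample size can lose a factor of order $\min\{K/s,\,1+R^2/\sigma^2\}$ to a plan that pays more for less representative data.

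## 1 Introduction

Harding, Singh and Kandasamy (2026), henceforth HSK, ask how to divide a budget among sources with different prices and group compositions. Their answer pairs a sampling plan with the post-stratified estimator, and they prove that its leading constant cannot be improved. We ask whether the same accuracy is possible while keeping much less of the data.

**Data collection with bounded memory.** The HSK model assumes that the response is independent of the source given the group. This is most plausible when groups cross many attributes, which makes $K$ large. Post-stratification keeps a count and a sum for every group. Importance weighting keeps a single sum, but its risk also includes the variation between groups. A planner who cannot retain records, for reasons of storage or policy, needs to know what lies between these two estimators.

**Example 1.** A population has $K$ equally common groups, with $\sigma=1$ and $R=K^{1/4}$. A national panel matches the population exactly and charges 1 per record. There are also $\sqrt K$ clinics, each serving its own $\sqrt K$ groups and charging 2 per record. With unlimited memory and a large budget $B$, the planner should use only the panel, and the risk is about $1/B$.

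Now suppose that only $\sqrt K$ bits can be retained, and let $B$ be a large power of $K$. Our results show that every estimator using only the panel has worst-case risk $\Omega(\sqrt K/B)$. Visiting the clinics one at a time gives risk $O(1/B)$. Their bias helps, because it limits the number of groups the planner must handle at once.

This leads to the following question.

> *What is the smallest risk attainable with a given budget and $s$ bits of memory, and which data should be bought to attain it?*

### 1.1 Model

**Environment.** We use the environment of HSK. There are $K$ groups and $M$ sources. An observation $(Z,Y)$ from source $m$ costs $c_m\ge1$, and its group $Z$ has a known law $p_m$ on $[K]$. Observations are independent. The law of $Y$ given $Z=z$ is unknown and is the same at every source. Its mean $\mu_z$ lies in $[-R,R]$ and its variance is at most $\sigma^2$, where $R,\sigma>0$.

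The estimand is $\theta=\sum_z q(z)\mu_z$ for a known target distribution $q$. Every group has positive probability under $q$ and under some source.

**Policies with $s$ bits.** A policy fixes a sequence of sources $m_1,\dots,m_T$, in any order, with $\sum_t c_{m_t}\le B$. From a fixed initial state it computes
$$S_t=F_t(S_{t-1},Z_t,Y_t)\in\{0,1\}^s,$$
and it outputs a function $\hat\theta$ of $S_T$. The maps $F_t$ are arbitrary measurable functions. The policy may depend on $q$, the $p_m$, the costs, $R$, $\sigma$ and a random seed. Only the data-dependent state counts as memory.

Let $\mathcal R^\star(B,s)$ be the infimum over such policies of the worst-case value of $\mathbb E(\hat\theta-\theta)^2$.

**Notation.** Put
$$\Gamma=\max_z\min_m \frac{c_m}{p_m(z)},\qquad L=\max\Big\{2,\,K,\,M,\,\Gamma,\,\max_m c_m,\,\frac R\sigma,\,\frac\sigma R\Big\}.$$
The constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, are universal unless stated otherwise. For a nonnegative vector $v$, let $\mathrm{Top}_s(v)$ be the sum of its $\min\{s,K\}$ largest entries. For a random variable $X$, let $\|X\|=(\mathbb EX^2)^{1/2}$. Information is measured in nats, so a state has entropy at most $s$.

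### 1.2 Summary of contributions and techniques

**A memory-limited effective sample size.** Define
$$V(s)=\min_{x,a}\ \sum_{z}\frac{q(z)^2}{\Lambda_z},\qquad 
\Lambda_z=\sum_m x_m\,p_m(z)\left(\frac{a_{mz}}{\sigma^2}+\frac{1-a_{mz}}{\sigma^2+R^2}\right). \tag{1}$$
The minimum is over $x\ge0$ with $\sum_m c_mx_m\le1$, and over $a\in[0,1]^{M\times K}$ with $\sum_z a_{mz}\le s$ for every $m$. This is a convex program in the variables $x_m$ and $x_ma_{mz}$.

Here $x_m$ is the number of observations bought from source $m$ per unit of budget. The planner can *track* $s$ groups at a time, and $a_{mz}$ is the fraction of the visit to source $m$ during which $z$ is tracked. A tracked observation has precision $1/\sigma^2$, and an untracked one has precision $1/(\sigma^2+R^2)$.

The effective sample size of a plan $n$ is $\big(\sum_z q(z)^2/\sum_m n_mp_m(z)\big)^{-1}$. Let $n^\star_{\rm eff}$ be its maximum over real plans of cost at most $B$. Then
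$$\frac{V(K)}B=\frac{\sigma^2}{n^\star_{\rm eff}},\qquad \frac{V(0)}B=\frac{\sigma^2+R^2}{n^\star_{\rm eff}}.$$

**Lower bound (§2).** Our main result says that no use of memory improves on tracking by more than a constant factor.

**Theorem 1 (Informal).** *For every instance, $\mathcal R^\star(B,s)\gtrsim V(s)/B$.*

*Proof outline.* Cutting the stream into a few long pieces gives no useful communication bottleneck, since each piece can be post-stratified and passed on as one number. We instead bound the Fisher information of the final state.

For each group, we cut the stream into windows in which that group may well be absent. A symmetrization shows that its observations in a window are more useful than untracked ones in only two cases. Either the incoming state carries information about the group's mean, or the outgoing state records whether the group appeared. Both uses consume memory.

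Different groups need windows of different lengths. An orthogonal decomposition over nested windows, together with a random shift, charges all scales to the same $s$ bits with no logarithmic loss.

**Upper bound (§3).** A queue of tokens tracks a group with $O(1)$ bits on average, regardless of $R/\sigma$.

**Theorem 4 (Informal).** *Risk $(1+\eta)V(k)/B$ is attainable with $O(k\log(2/\eta)+\log B)$ bits.*

**Exact constants (§4).** When $R$ and $\sigma$ are comparable, the whole benefit of post-stratification is a constant factor. A second lower bound covers this case.

**Theorem 7 (Informal).** *For diffuse instances and $s=o(K)$, the minimax risk is at least $(1-o(1))(\sigma^2+R^2)/n^\star_{\rm eff}$.*

### 1.3 Related Work

**Post-stratification and weighting.** The two endpoint estimators go back to Holt and Smith (1979) and Horvitz and Thompson (1952). The advantage of the first is an instance of the gain from using estimated propensities (Hirano, Imbens and Ridder, 2003). HSK is the closest work, and it places no limit on memory.

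Stratification is known to fail when groups are too numerous for the sample (Robins and Ritov, 1997; Ma et al., 2021; Zeng et al., 2024). Our lower bounds persist however often each group is observed.

**Estimation with bounded memory.** Memory–sample tradeoffs are known for sparse regression (Steinhardt and Duchi, 2015), parity learning (Raz, 2016) and distribution testing (Diakonikolas et al., 2019). Wu, Wang and Deng (2026) apply a van Trees inequality to a memory state in order to study the estimation of a Gaussian mean vector.

The closest tradeoff in form is a recent lower bound for streaming entropy estimation (arXiv:2612.32352). It contains a term $k/(s\varepsilon^2)$ for alphabet size $k$, accuracy $\varepsilon$ and memory parameter $s$. Our estimand is a scalar linear functional, and we obtain the tradeoff for each instance. We know of no earlier memory lower bound for it, even with one source.

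**Techniques.** Fisher information bounds for short messages were developed by Barnes, Han and Özgür (2020). Our analysis of a single window resembles correlation estimation with limited communication (Hadar et al., 2019). Auxiliary variables that make inputs conditionally independent come from Bar-Yossef et al. (2004). Charging several time scales to one memory appears in Braverman, Garg and Woodruff (2020) and Braverman and Zamir (2025).

## 2 Lower Bounds

**Theorem 1.** *For every instance, every integer $s\ge1$ and every $B\ge K\Gamma(1+\sigma^2/R^2)$,*
$$\mathcal R^\star(B,s)\ \ge\ c\,\frac{V(s)}B .$$

The solution of (1) supplies a hard direction in which to perturb the group means.

**Lemma 2.** *Let $s\ge0$ be an integer, let $\Lambda^\star$ be optimal in (1), and put $h_z=q(z)/\Lambda_z^\star$ and $V=V(s)$. Then $q^\top h=V$, and for every source $m$,*
$$\sum_z p_m(z)h_z^2\le(\sigma^2+R^2)\,c_mV,\qquad \mathrm{Top}_s(p_mh^2)\le\sigma^2c_mV,$$
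*where $p_mh^2$ is the vector with entries $p_m(z)h_z^2$.*

*Proof.* The feasible vectors $\Lambda$ form a polytope. First-order optimality gives $\sum_zh_z^2\Lambda_z\le\sum_zh_z^2\Lambda^\star_z=V$ for each of them. Spend the whole unit budget on source $m$. Taking $a=0$ gives the first inequality. Tracking the groups with the largest values of $p_m(z)h_z^2$ gives the second. ∎

Give the $\mu_z$ independent priors with density $f(u)=R^{-1}\cos^2(\pi u/2R)$ on $[-R,R]$. This density is log-concave and has Fisher information $\pi^2/R^2$. Let $Y$ given $Z=z$ be $N(\mu_z,\sigma^2)$. Since we bound a Bayes risk, we may fix the seed of the policy. Define
$$\Xi=\sum_{t=1}^T h_{Z_t}\frac{Y_t-\mu_{Z_t}}{\sigma^2},\qquad J(h)=\big\|\mathbb E[\Xi\mid S_T,\mu]\big\|^2 .$$
Thus $J(h)$ is the Fisher information of $S_T$ in direction $h$, averaged over the prior. The van Trees inequality (Gill and Levit, 1995) states that
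$$\mathbb E(\hat\theta-\theta)^2\ \ge\ \frac{(q^\top h)^2}{J(h)+\pi^2R^{-2}\sum_zh_z^2}. \tag{2}$$

The main step is the following bound, proved in Appendix A.

**Proposition 3.** *For every deterministic policy with $1\le s\le K$ bits and every $h\in(0,\infty)^K$,*
$$J(h)\ \lesssim\ \sum_{t=1}^T\left(\frac1{R^2}\sum_zp_{m_t}(z)h_z^2+\frac1{\sigma^2}\mathrm{Top}_s(p_{m_t}h^2)\right)+\frac{s\max_zh_z^2}{\sigma^2}.$$

*Proof of Theorem 1.* Take $h$ and $V$ from Lemma 2. Since $s\ge1$, the lemma gives $h_z^2\le\sigma^2\Gamma V$ for all $z$. Hence the prior term in (2) is at most $\pi^2BV$.

If $s\ge K$ or $R\le\sigma$, Lemma 2 gives
$$J(h)\le\|\Xi\|^2=\sigma^{-2}\sum_{t,z}p_{m_t}(z)h_z^2\le2BV.$$
Otherwise, Proposition 3 and Lemma 2 give $J(h)\lesssim BV+K\Gamma V\lesssim BV$. In both cases the right side of (2) is at least $cV/B$. ∎

## 3 Method

### 3.1 Estimator design

Post-stratification stores a sum for each group because it learns the divisor only at the end. We fix the divisor in advance and accept exactly that many observations. All groups can then share one accumulator.

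Fix $\eta\in(0,1/2]$ and a sequence of sources. A *tracking interval* for group $z$ is a run of $\ell$ consecutive steps at one source $m$. We fix a collection of such intervals so that those of one group are disjoint and at most $k$ are active at any step.

Write $p=p_m(z)$. The interval issues $\lfloor \ell p/(1+\eta)^2\rfloor$ tokens, with token $j$ issued at the start of its $\lceil j(1+\eta)/p\rceil$-th step. An observation of group $z$ consumes a token if one is waiting.

Let $Q_z$ be the total number of tokens for $z$, and let $U_z$ be the expected number of observations of $z$ while it is untracked. Put
$$\phi=\frac{\sigma^2}{\sigma^2+R^2},\qquad n_z^\circ=Q_z+\phi U_z.$$
The estimator is $\hat\theta=\sum_tw_tY_t$, where
$$w_t=\frac{q(Z_t)}{n^\circ_{Z_t}}\times
\begin{cases}1&\text{if $Z_t$ is tracked and consumes a token,}\\ 0&\text{if $Z_t$ is tracked and no token is waiting,}\\ \phi&\text{if $Z_t$ is untracked.}\end{cases}$$

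Let $g_t(z)=\phi\,q(z)\mu_z/n_z^\circ$ if $z$ is untracked at step $t$, and $g_t(z)=0$ otherwise. If every token is consumed, then $\hat\theta-\theta$ equals
$$\mathcal E=\sum_tw_t(Y_t-\mu_{Z_t})+\sum_t\big(g_t(Z_t)-\mathbb Eg_t(Z_t)\big).$$
The weights depend only on the observed groups, so the two sums are uncorrelated. Therefore
$$\mathbb E\,\mathcal E^2\le\sum_z\frac{q(z)^2}{(n_z^\circ)^2}\Big(\sigma^2Q_z+(\sigma^2+R^2)\phi^2U_z\Big)=\sigma^2\sum_z\frac{q(z)^2}{n^\circ_z}. \tag{3}$$

The state consists of the accumulator and the lengths of $k$ queues. Tokens arrive more slowly than observations, so the queues stay short.

### 3.2 Sampling plan design

We visit the sources one after another, choosing the sample sizes and tracking intervals from a solution of (1). Appendix B gives the construction and proves the following guarantee.

**Theorem 4.** *For every instance, every integer $0\le k\le K$, every $\eta\in(0,1]$ and every $B\ge(L/\eta)^C$, there is a policy with at most $C(k\log(2/\eta)+\log B)$ bits whose worst-case risk is at most $(1+\eta)V(k)/B$.*

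**Corollary 5.** *If $B\ge L^C$ and $s\ge C\log B$, then $\mathcal R^\star(B,s)\asymp V(s)/B$.*

*Proof.* Scaling $a$ by $k/s$ in (1) gives $V(k)\le(s/k)V(s)$ for $1\le k\le s$. Also, $V(k)=V(K)$ for $k\ge K$. Apply Theorem 1, and apply Theorem 4 with $\eta=1$ and $k=\min\{K,\lfloor cs\rfloor\}$. ∎

A logarithmic number of bits is needed just to report the answer. With $2^s$ possible outputs, the risk is $\gtrsim R^24^{-s}$.

The optimal plan can be very different from the plan of HSK.

**Corollary 6.** *Let $s$ divide $K$ and let $q$ be uniform. Take one uniform source of cost 1, and $K/s$ sources of cost 2 that are uniform on disjoint blocks of $s$ groups. Let $B\ge L^C$ be an integer, and let $s\ge C\log B$. With the plan that maximizes the effective sample size, every $s$-bit estimator has worst-case risk at least*
$$c\,\min\Big\{\frac Ks,\ 1+\frac{R^2}{\sigma^2}\Big\}\ \mathcal R^\star(B,s).$$

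*Proof.* The effective sample size never exceeds the number of observations. Its unique maximizer therefore buys $B$ observations from the uniform source. For that source alone, convexity and symmetry show that (1) has value
$$\Big(\frac{s/K}{\sigma^2}+\frac{1-s/K}{\sigma^2+R^2}\Big)^{-1}\ge\frac12\min\Big\{\frac{\sigma^2K}s,\ \sigma^2+R^2\Big\}.$$
Apply Theorem 1 to this one-source instance.

In the full instance, splitting the budget equally among the block sources and tracking each whole block gives $V(s)\le2\sigma^2$. Corollary 5 then gives $\mathcal R^\star(B,s)\lesssim\sigma^2/B$. ∎

No instance has a gap of larger order in the objective (1). For $s\le K$, the HSK allocation with $a_{mz}=s/K$ has objective at most $\min\{K/s,1+R^2/\sigma^2\}\,V(K)$, and $V(K)\le V(s)$.

## 4 Exact constants

Call an instance *$A$-diffuse* if $c_m\le A$ and $p_m(z)\le A/K$ for all $m$ and $z$, and $q\le A\bar p$. Here $\bar p$ is the pooled group distribution of the real plan that maximizes the effective sample size.

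**Theorem 7.** *For every $A$-diffuse instance, every $s\ge1$ and every $B\ge K$,*
$$\mathcal R^\star(B,s)\ \ge\ \Big(1-C_0\,(s/K)^{1/4}\Big)\frac{\sigma^2+R^2}{n^\star_{\rm eff}},$$
*where $C_0$ depends only on $A$ and $R/\sigma$.*

The proof, in Appendix C, uses two-valued responses whose group means are close to $\pm R$. It yields a memory threshold of order $K$ bits for the HSK guarantee.

**Corollary 8.** *Consider $A$-diffuse instances with $A,R,\sigma$ fixed, $K\to\infty$ and $L^C\le B\le2^{o(K)}$. Then*
$$n^\star_{\rm eff}\,\mathcal R^\star(B,s)\ \longrightarrow\ \begin{cases}\sigma^2+R^2&\text{if } C\log B\le s=o(K),\\ \sigma^2&\text{if } s/K\to\infty.\end{cases}$$

*Proof.* The upper bounds follow from Theorem 4 with $k=0$ and $k=K$, letting $\eta\ge1/L$ tend to zero slowly. The first lower bound is Theorem 7. For the second, use (2) with the direction from Lemma 2 at $s=K$. Then $J(h)\le BV(K)$, and the prior term is at most $\pi^2K\Gamma\sigma^2V(K)/R^2=o(BV(K))$. ∎

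## 5 Conclusion

Program (1) determines the budgeted minimax risk with bounded memory, up to universal constants. Post-stratification can be replaced by an estimator with $O(K+\log B)$ bits at an arbitrarily small constant loss. For diffuse instances, $o(K)$ bits give no leading-order gain over importance weighting.

Our lower bounds allow any order of sources that is fixed in advance. They do not cover a planner who chooses the next source from the current state. Our policy uses the ratio $R/\sigma$, which the HSK policy does not need. The exact constant when $s$ is proportional to $K$ remains open.

## A Proof of Proposition 3

We first prove the bound when groups arrive independently, and then reduce the actual model to that case.

### A.1 Independent arrivals

Keep the prior of §2. At step $t$, each group $z$ independently emits one $N(\mu_z,\sigma^2)$ response with probability $r_t(z)$. The $s$-bit state $S_t$ is a function of $S_{t-1}$ and everything emitted at step $t$. Let $\Xi$ be the sum of $h_z(Y-\mu_z)/\sigma^2$ over all emitted responses, and define $J(h)$ as before.

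**Lemma 9.** *Suppose that $H_t\subseteq[K]$ and $\tau_t>0$ satisfy $r_t(z)\le\min\{1/2,\tau_t/h_z^2\}$ for all $z\notin H_t$. Then*
$$J(h)\lesssim\frac1{R^2}\sum_{t,z}r_t(z)h_z^2+\frac1{\sigma^2}\Big(\sum_t\sum_{z\in H_t}r_t(z)h_z^2+s\sum_t\tau_t+s\max_zh_z^2\Big).$$

*Proof.*

**Step 1: Nested windows.** Number the groups so that $h_1\le\dots\le h_K$. Let $d_z$ be the element of $2^{\mathbb Z}$ in $(h_z^2/2,h_z^2]$. Place step $t$ at the point $\tau_1+\dots+\tau_{t-1}$ of the real line.

For an interval $b=[x,y)$ we use the following notation.

- $D_z^b$ consists of the times and responses emitted by group $z$ at steps placed in $b$.
- $D^b$ and $D^b_{>z}$ collect these over all groups and over groups larger than $z$.
- $D^{<b}$ consists of everything emitted before $x$.
- $S_b^-$ and $S_b^+$ are the states after all steps placed before $x$ and before $y$, respectively.

Given an offset $\upsilon\in[0,d_K)$, a *cell* is a pair $i=(z,b)$ where $b=\upsilon+[jd_z,(j+1)d_z)$ for an integer $j$, and $b$ contains a step. Write $h_i=h_z$. A cell $(z',b')$ is *below* $(z,b)$ if $z'<z$ and $b'\subseteq b$. For two distinct cells, either the intervals are disjoint or one cell is below the other.

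The *mass* of a cell is $\lambda_i=\sum_{t\text{ in }b}r_t(z)$. Its *heavy mass* is the part coming from steps with $z\in H_t$. The remaining mass is at most $3/2$: the last step contributes at most $1/2$, and the others contribute at most $d_z/h_z^2\le1$.

A cell with heavy mass above $1/2$ therefore has mass at most four times its heavy mass. The part of $\Xi$ from all such cells has second moment at most
$$\frac4{\sigma^2}\sum_t\sum_{z\in H_t}r_t(z)h_z^2. \tag{4}$$
Call the other cells of positive mass *free*. By the triangle inequality, it remains to treat their part $\Xi_{\rm free}$ of $\Xi$. In a free cell, $\lambda_i\le2$ and every $r_t(z)$ is at most $1/2$. Hence
$$\Pr(D_z^b=\emptyset)\ge4^{-\lambda_i}\ge1/16. \tag{5}$$

**Step 2: All scales share the memory.** For a group $z$ and an interval $b$, define
$$\alpha(z,b)=I(\mu_z;S_b^-\mid\mu_{<z},D^b),\qquad\beta(z,b)=I(D_z^b;S_b^+\mid\mu,D^{<b},D^b_{>z}).$$
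For every real $x$,
$$\sum_z\alpha\big(z,[x,x+d_z)\big)\le s,\qquad\sum_z\beta\big(z,[x-d_z,x)\big)\le s.$$
Indeed, all terms involve the same state. In the first sum, the conditioning of term $z+1$ determines both the conditioning and the first argument of term $z$. In the second sum, the conditioning of term $z-1$ does so. By the chain rule, each sum is at most the entropy of the state.

Now choose $\upsilon$ uniformly. The grid points of group $z$ have intensity $1/d_z\le2/h_z^2$, and all endpoints of cells lie in $[-d_K,\sum_t\tau_t+d_K]$. Integrating the two inequalities over this range shows that some offset satisfies
$$\sum_ih_i^2(\alpha_i+\beta_i)\le4s\Big(\sum_t\tau_t+2d_K\Big), \tag{6}$$
where $\alpha_i=\alpha(z,b)$ and $\beta_i=\beta(z,b)$. Fix that offset.

**Step 3: Candidate batches.** In a free cell $i=(z,b)$, let $P$ be the law of the set of emission times. We generate the data of the cell from a nonempty set of steps $E_i$ and a bit $\delta_i$. For $e\ne\emptyset$, set
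$$\Pr(E_i=e,\delta_i=1)=P(e),\qquad\Pr(E_i=e,\delta_i=0)=\chi_i\,2^{|e|}P(e),$$
where $\chi_i=P(\emptyset)/\sum_{e\ne\emptyset}2^{|e|}P(e)$. The denominator is at most $\exp(\lambda_i)$, so (5) gives $\chi_i\ge1/120$.

Attach independent $N(\mu_z,\sigma^2)$ responses to the steps in $E_i$, and call the resulting batch $W_i$. Set $D_z^b=W_i$ if $\delta_i=1$, and $D_z^b=\emptyset$ otherwise. This gives the data the correct law.

The *variables* of a free cell are $(W_i,\delta_i)$, and those of any other cell are its data. Given $\mu$, the variables of different cells are independent.

Let $N_i=|E_i|$. The odds of $\delta_i=1$ given $W_i$ are $\varrho_i=2^{-N_i}/\chi_i$. Put $\epsilon_i=1$ if $\delta_i=1$, and $\epsilon_i=-\varrho_i$ otherwise. Given $W_i$, the variable $\epsilon_i$ has mean zero and variance $\varrho_i$. Moreover,
$$\varrho_i\le120\cdot2^{-N_i},\qquad N_i\varrho_i\le60,\qquad\mathbb E\varrho_i=\mathbb E[(1+\varrho_i)\delta_i]\le61\lambda_i. \tag{7}$$

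Let $\zeta_i$ be the sum of $(Y-\mu_z)/\sigma^2$ over $W_i$. A discarded batch has centered responses, so the conditional mean of $\epsilon_i\zeta_i$ given $\mu$ and the actual data is $\delta_i\zeta_i$. Consequently,
$$\mathbb E[\Xi_{\rm free}\mid S_T,\mu]=\mathbb E\Big[\sum_{i\text{ free}}h_i\epsilon_i\zeta_i\ \Big|\ S_T,\mu\Big]. \tag{8}$$

**Step 4: An orthogonal decomposition.** For a free cell $i=(z,b)$, let $\mathcal K_i=(\mu_{<z},S_b^-,D^b_{>z})$. Let $\mathcal B_i$ consist of the variables of the cells below $i$. Let $\mathcal O_i$ consist of $\mu$ and the variables of all cells other than $i$ and those below it. The construction has three properties.

- **(a)** $\mathcal O_i$ determines $\mathcal K_i$ and all data outside $b$. Thus $(\mathcal O_i,S_b^+)$ determines $S_T$.
- **(b)** $(\mathcal K_i,W_i,\delta_i,\mathcal B_i)$ determines $D^b$ and every state from $S_b^-$ to $S_b^+$.
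- **(c)** The law of $(\delta_i,\mathcal B_i)$ given $(\mathcal O_i,W_i)$ depends only on $(\mu_{<z},W_i)$.

Define
$$\bar\zeta_i=\mathbb E[\zeta_i\mid\mathcal K_i,W_i],\qquad\tilde\zeta_i=\zeta_i-\bar\zeta_i,\qquad u_i=\mathbb E[\epsilon_i\mid\mathcal K_i,W_i,S_b^+].$$
Both $\bar\zeta_i$ and $\tilde\zeta_i$ are determined by $(\mathcal O_i,W_i)$. Properties (b) and (c) give
$$u_i=\mathbb E[\epsilon_i\mid\mathcal O_i,W_i,S_b^+],\qquad\mathbb E[u_i\mid\mathcal O_i,W_i]=\mathbb E[\epsilon_i\mid\mathcal O_i,W_i]=0, \tag{9}$$
$$\mathbb E[\tilde\zeta_i\mid\mathcal K_i,W_i,\delta_i,\mathcal B_i]=0. \tag{10}$$
By (a) and (9), we may replace $\epsilon_i\zeta_i$ in (8) by $\epsilon_i\bar\zeta_i+u_i\tilde\zeta_i$.

*The variables $\epsilon_i\bar\zeta_i$ are orthogonal.* Name two distinct free cells so that either $j$ ends by the time $i$ starts, or $i$ is below $j$. In both cases $\mathcal O_i$ determines $\epsilon_j\bar\zeta_j$, and (9) applies.

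*The variables $u_i\tilde\zeta_i$ are orthogonal.* If $j$ ends by the time $i$ starts, then $\mathcal O_i$ determines $u_j\tilde\zeta_j$, and (9) applies. If $j$ is below $i$, then $(\mathcal K_i,W_i,\delta_i,\mathcal B_i)$ determines $u_i$, $u_j$ and $\tilde\zeta_j$. This uses (b) and the fact that $\mu_{<z}$ includes the mean of the group of $j$. Then (10) applies.

It follows that
$$\big\|\mathbb E[\Xi_{\rm free}\mid S_T,\mu]\big\|^2\le2\sum_{i\text{ free}}h_i^2\Big(\mathbb E[\varrho_i\bar\zeta_i^2]+\mathbb E[u_i^2\tilde\zeta_i^2]\Big). \tag{11}$$

**Step 5: One cell.** Fix a free cell and drop the index $i$. Let $\nu_0$ be the law of $\mu_z$ given $W$, and let $\nu_1$ be its law given $(\mathcal K,W)$. Put $\Delta=\mathrm{KL}(\nu_1\|\nu_0)$ and $\zeta^0=\mathbb E[\zeta\mid W]$.

The set $E$ is independent of $(\mu_z,\mathcal K)$, and $W$ is independent of $\mathcal K$ given $\mu_z$. Hence
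$$\mathbb E[\Delta\mid E]\le I(\mu_z;\mathcal K)=I(\mu_z;S_b^-\mid\mu_{<z},D^b_{>z})\le16\alpha. \tag{12}$$
For the last inequality, first remove $D^b_{<z}$ from the conditioning in $\alpha$. This changes nothing, because $D^b_{<z}$ is independent of the other variables there given $\mu_{<z}$. Then restrict to the event $D_z^b=\emptyset$. This event is independent of $(\mu,S_b^-,D^b_{>z})$ and has probability at least $1/16$.

Integration by parts gives $\zeta^0=-\mathbb E[(f'/f)(\mu_z)\mid W]$. Therefore
$$\mathbb E[(\zeta^0)^2\mid E]\le\pi^2/R^2. \tag{13}$$

The density of $\nu_0$ is a log-concave function times a Gaussian density of variance $\sigma^2/N$. Every such law has variance at most $\sigma^2/N$ (Brascamp and Lieb, 1976). The same holds for its exponential tilts. So under $\nu_0$, the variable $\zeta-\zeta^0$ is sub-Gaussian with variance proxy $N/\sigma^2$. In particular,
$$\mathbb E_{\nu_0}\exp\big(\sigma^2(\zeta-\zeta^0)^2/(4N)\big)\le\sqrt2.$$
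Apply the variational inequality $\mathbb E_{\nu_1}g\le\Delta+\log\mathbb E_{\nu_0}e^g$ to linear and quadratic functions of $\zeta$. It gives
$$(\bar\zeta-\zeta^0)^2\le\frac{2N\Delta}{\sigma^2},\qquad\mathbb E[\tilde\zeta^2\mid\mathcal K,W]\le\frac{N(4\Delta+2)}{\sigma^2}. \tag{14}$$
Combining (7) with (12)–(14) yields
$$\mathbb E[\varrho\bar\zeta^2]\lesssim\lambda/R^2+\alpha/\sigma^2. \tag{15}$$

By (b) and (c), the variable $\mathbb E[u^2\mid\mathcal O,W]$ depends only on $(\mathcal K,W)$. It is at most $\varrho$. Thus (7), (12) and (14) also give
$$\mathbb E[u^2\tilde\zeta^2]\lesssim\big(\alpha+\mathbb E[Nu^2]\big)/\sigma^2. \tag{16}$$

To bound the last term, we use the inequality of Ordentlich and Weinberger (2005):
$$\mathrm{KL}\big(\mathrm{Bern}(v')\,\|\,\mathrm{Bern}(v)\big)\ge\max\Big\{2,\ \log\frac{1-v}v\Big\}(v'-v)^2.$$
Take $v=\Pr(\delta=1\mid W)$ and $v'=\Pr(\delta=1\mid\mathcal K,W,S_b^+)$. Then $u=(1+\varrho)(v'-v)$. By (7), $1+\varrho\le61$ and the maximum is at least $N/5$. Hence
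$$\mathbb E[Nu^2]\lesssim I(\delta;S_b^+\mid\mathcal K,W).$$

Finally, let $\mathcal P=(\mu,D^{<b},D^b_{>z})$. It determines $\mathcal K$ and is determined by $\mathcal O$. By (b) and (c),
$$I(\delta;S_b^+\mid\mathcal K,W)=I(\delta;S_b^+\mid\mathcal P,W)\le I(\delta,W;S_b^+\mid\mathcal P)=\beta.$$
The last equality holds because the state sees $(\delta,W)$ only through $D_z^b$.

By (15) and (16), the bracket in (11) is therefore $\lesssim\lambda_i/R^2+(\alpha_i+\beta_i)/\sigma^2$. Summing with (6) and adding (4) proves the lemma. ∎

### A.2 Reduction to independent arrivals

Return to the model of §2. Let $G$ contain each group independently with probability $1/2$. Since $\sqrt J$ is a seminorm,
$$J(h)\le4\,\mathbb E_GJ(h\mathbf 1_G).$$

Let $z_m$ be a most likely group of source $m$, and put $X_m=p_m(G^c\cup\{z_m\})$. Removing one group from $G$ at most doubles $X_m$. Thus $\mathbb E[\mathbf 1\{z\notin G\}/X_m]\ge\frac14\mathbb E[1/X_m]$ for every $z\ne z_m$. Expanding the numerator of $1=\mathbb E[X_m/X_m]$ gives
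$$\mathbb E[1/X_m]\le4. \tag{17}$$

Fix $G$. At a step $t$ with source $m$, list the groups of $G$, putting $z_m$ last if it belongs to $G$. Let each $z\in G$ emit independently with probability
$$r_t(z)=\frac{p_m(z)}{1-p_m(\text{groups listed before }z)}.$$
Feed the policy the first emitted observation in the list. If there is none, feed it an independent backup observation drawn from source $m$ conditioned on $G^c$. When $p_m(G^c)=0$, the group $z_m$ always emits, so no backup is needed. The fed stream has exactly the original law. Also, $r_t(z)\le p_m(z)/X_m$, and $r_t(z)\le1/2$ for $z\ne z_m$.

The scores of the unfed responses have mean zero given $\mu$ and the fed stream. We may therefore compute $J(h\mathbf 1_G)$ using the scores of all emitted responses. Conditioning also on the backups can only increase this quantity. The backups and $\mu_{G^c}$ are independent of $\mu_G$ and the emissions. Once they are fixed, Lemma 9 applies to the groups in $G$.

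Let $H_t$ consist of those members of $G$ that equal $z_m$ or index one of the $s$ largest entries of $p_mh^2$. Put $\tau_t=\mathrm{Top}_s(p_mh^2)/(sX_m)$. The hypothesis of Lemma 9 holds, and
$$\sum_{z\in H_t}r_t(z)h_z^2+s\tau_t\le\frac{3\,\mathrm{Top}_s(p_mh^2)}{X_m}.$$
Averaging over $G$ with (17) proves Proposition 3. ∎

## B Proof of Theorem 4

Rescale so that $\sigma=1$. It suffices to prove the bound $(1+O(\eta))V(k)/B$ for small $\eta$. We use $B\ge(L/\eta)^C$ throughout, with $C$ large. Note that $T\le B$. Also, $V(k)\ge1$ by Cauchy–Schwarz, because $\sum_z\Lambda_z\le1$ in (1).

**The plan.** Let $(x,a,\Lambda)$ be optimal for $V(k)$. Visit each source once, for
$$n_m=\Big\lfloor(1-\eta)Bx_m+\frac{\eta B}{Mc_m}\Big\rfloor$$
steps. The total cost is at most $B$. The quantity
$$\Lambda'_z=\sum_mn_mp_m(z)\big(a_{mz}+\phi(1-a_{mz})\big)$$
is at least $(1-\eta)B\Lambda_z$. It is also at least $\phi\eta B/(2M\Gamma)\ge B^{3/4}$.

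At source $m$, lay segments of lengths $\lfloor a_{mz}n_m\rfloor$ end to end, and cut the result into at most $k$ rows of length $n_m$. This is the wrap-around rule of McNaughton (1959). Each group receives at most two intervals, which are disjoint in time, and at most $k$ intervals are active at once.

Discard every interval whose length $\ell$ satisfies $\ell p_m(z)<\sqrt B$. Use the others as tracking intervals. Accounting for discards and rounding,
$$n_z^\circ\ge(1+\eta)^{-2}\Lambda_z'-M(2\sqrt B+3)\ge(1-O(\eta))\Lambda'_z.$$
In particular $w_t\le1$, and (3) gives $\mathbb E\,\mathcal E^2\le(1+O(\eta))V(k)/B$.

**The queues.** Fix a step and an active interval. Let $N_j$ count the observations of its group since the $j$-th most recent token was issued, with $N_0=0$. After the step, the queue length is at most $\max_{j\ge0}(j-N_j)$. The spacing of the tokens gives $\mathbb EN_j\ge(1+\eta)(j-1)$.

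A sum $N$ of such counts, one for each active group, is a sum of independent Bernoulli variables. Hence
$$\mathbb Ee^{-\eta N/2}\le\exp\big(-(1-e^{-\eta/2})\,\mathbb EN\big).$$
Also, $(1-e^{-\eta/2})(1+\eta)\ge\eta/2+\eta^2/4$. Bounding the exponential of each maximum by a sum, we find that the total queue length $\mathcal Q$ satisfies
$$\mathbb Ee^{\eta\mathcal Q/2}\le\Big(1+e^{\eta/2}\sum_{j\ge1}e^{-\eta^2(j-1)/4}\Big)^k\le(11/\eta^2)^k.$$
So, with probability at least $1-B^{-2}$, at every step
$$\mathcal Q\le\mathcal Q_{\max}=\Big\lceil\frac2\eta\big(k\log(11/\eta^2)+3\log B\big)\Big\rceil.$$
Storing the queue lengths then takes
$$\log_2\binom{\mathcal Q_{\max}+k}{k}=O\big(k\log(2/\eta)+\log B\big)$$
bits.

At the last step of an interval, the lower bound on $\mathbb EN_j$ for $j\ge1$ improves by $\eta\ell p/(1+\eta)\ge\eta\sqrt B/2$. The same calculation shows that a token is left over with probability at most $11\eta^{-2}e^{-\eta^2\sqrt B/8}$. The sum over the at most $2KM$ intervals is at most $B^{-2}$.

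**The accumulator.** The probability that some $|Y_t|$ exceeds $B^2$ is at most $(1+R^2)B^{-3}\le B^{-2}$. If this happens, or the queues overflow, or a token is left over, the policy enters an absorbing state and outputs 0. These events add at most $3R^2B^{-2}\le\eta/B$ to the risk.

Otherwise, the policy rounds each $w_tY_t$ to a multiple of $B^{-2}$ and adds it to the accumulator. This takes $O(\log B)$ bits and changes the estimate by at most $1/B\le\eta/\sqrt B$. Since $V(k)\ge1$, the risk is at most $(1+O(\eta))V(k)/B$. ∎

## C Proof of Theorem 7

Rescale so that $\sigma^2+R^2=1$. Constants in $O(\cdot)$ may now depend on $A$ and $R/\sigma$. Put $\gamma=(s/K)^{1/4}$. We may assume $\gamma\le\sigma^2/8$, since otherwise the claim is trivial for large $C_0$.

Take $h$ and $V=V(0)$ from Lemma 2. Diffuseness gives $h_z\le A^2$ and $1\le V\le A^2$.

**The prior.** Let $\omega_1,\dots,\omega_K$ be independent fair signs. Independently, let $\vartheta$ have the $\cos^2$ density on $[-\gamma R/A^2,\gamma R/A^2]$. Set
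$$\mu_z=(1-\gamma)R\,\omega_z+\vartheta h_z,\qquad y_0^2=\sigma^2+(1-2\gamma)^2R^2.$$
Given $Z=z$, let $Y\in\{\pm y_0\}$ have mean $\mu_z$. We have $(1-2\gamma)R\le|\mu_z|\le R$ and $y_0^2-R^2\ge\sigma^2/2$. So this law exists, and its variance is at most $\sigma^2$.

The score of one observation with respect to $\vartheta$ is $h_Z\xi$, where $\xi=Y/(y_0^2+\mu_ZY)=O(1)$. Fix the seed of the policy and the value of $\vartheta$, and let $\Xi=\sum_th_{Z_t}\xi_t$. We claim that
$$\big\|\mathbb E[\Xi\mid S_T,\omega]\big\|\le(1+O(\gamma))\sqrt{BV}. \tag{18}$$

The claim implies the theorem. We have $\partial\theta/\partial\vartheta=V$. The prior information is $O(\gamma^{-2})$, which is $O(\gamma^2B)$ because $\gamma^{-4}\le K\le B$. Apply the van Trees inequality in $\vartheta$ for each $\omega$, and then Jensen's inequality over $\omega$. The Bayes risk is at least $(1-O(\gamma))V/B$.

**The leading term.** Averaging over $\omega$, define
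$$\xi^0=\mathbb E[\xi\mid Z,Y]=\frac Y{y_0^2+\vartheta h_ZY},\qquad\psi=h_Z(\xi-\xi^0).$$
Then $\psi=O(1)$ and $\mathbb E[\psi\mid Z,Y]=0$. Moreover,
$$\mathbb E[(\xi^0)^2\mid Z]=\frac1{y_0^2-\vartheta^2h_Z^2}\le\frac1{1-4\gamma}.$$

Write $\Xi=\Xi^0+\Xi^1$, where $\Xi^0$ and $\Xi^1$ are the sums of $h_Z\xi^0$ and of $\psi$ over the stream, each centered given $\omega$. Conditional independence and Lemma 2 give $\|\Xi^0\|^2\le BV/(1-4\gamma)$. It remains to show that
$$\big\|\mathbb E[\Xi^1\mid S_T,\omega]\big\|=O(\gamma\sqrt B).$$

**Symmetrization.** At each step, draw a candidate and a backup from source $m_t$, independently given $\omega$. Draw an independent fair sign $\epsilon_t$. Feed the candidate if $\epsilon_t=1$, and the backup otherwise.

Let $z_t$ be the group of the candidate, and let $\psi_t$ be its value of $\psi$. The conditional mean of $2\sum_t\epsilon_t\psi_t$ given $\omega$ and the fed stream is $\Xi^1$. So it suffices to bound $\|\mathbb E[\sum_t\epsilon_t\psi_t\mid S_T,\omega]\|$.

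Divide the stream into at most $2B/\ell$ blocks of at most $\ell=\lceil\sqrt{sK}\rceil$ steps. Call a step *clean* if $z_t$ occurs only once among the candidates and backups of its block. A step is unclean with probability at most $2\ell A/K=O(\gamma^2)$. The signs make the terms $\epsilon_t\psi_t\mathbf 1\{t\text{ unclean}\}$ orthogonal, so their sum has second moment $O(\gamma^2B)$.

**Clean steps.** Fix a block. Let $\mathcal X$ consist of its candidates and backups, and let $S^-$ and $S^+$ be its incoming and outgoing states. For clean $t$, define
$$\bar\psi_t=\mathbb E[\psi_t\mid\mathcal X,S^-,\omega_{<z_t}],\qquad\tilde\psi_t=\psi_t-\bar\psi_t,\qquad u_t=\mathbb E[\epsilon_t\mid\mathcal X,S^-,S^+].$$
Set all three to zero for unclean $t$.

At a clean step, $\mathbb E[\psi_t\mid\mathcal X,\omega_{<z_t}]=0$, because no other observation in $\mathcal X$ involves $\omega_{z_t}$. Clean steps in a block have distinct groups. Pinsker's inequality and the chain rule therefore give, for sums over the block,
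$$\sum_t\mathbb E\bar\psi_t^2=O\Big(\sum_zI(\omega_z;S^-\mid\mathcal X,\omega_{<z})\Big)=O(s).$$
Since the signs are independent, they also give
$$\sum_t\mathbb Eu_t^2\le2\sum_tI(\epsilon_t;S^+\mid\mathcal X,S^-)\le2s.$$

The value $u_t$ is unchanged if we also condition on $\omega$ and on the candidates, backups and signs of all other blocks. This larger conditioning determines $S_T$ and $\tilde\psi_t$. Inside the conditional expectation given $(S_T,\omega)$, we may thus replace each clean term $\epsilon_t\psi_t$ by $\epsilon_t\bar\psi_t+u_t\tilde\psi_t$.

The terms $\epsilon_t\bar\psi_t$ are orthogonal, because $\bar\psi_t$ depends only on signs from earlier blocks, besides $\omega$, the candidates and the backups.

The terms $u_t\tilde\psi_t$ are orthogonal as well. For terms in different blocks, the later $u_t$ has mean zero given $\omega$, all candidates and backups, and the signs of earlier blocks. For clean steps in one block with $z_{t'}<z_t$, condition on $\mathcal X$, $S^-$, $\omega_{<z_t}$ and the signs of the block. This determines $u_t$, $u_{t'}$ and $\tilde\psi_{t'}$, and leaves $\tilde\psi_t$ centered.

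Since $\tilde\psi_t=O(1)$, each of the two sums has second moment $O(sB/\ell)=O(\gamma^2B)$. This proves (18) and the theorem. ∎
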